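# Safely Broadening Eligibility in Digital Clinical Trials: A Log-Determinant Law for Gaussian Linear Risk Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials often exclude patients because the treatment is not yet known to be safe for them. Digital trials assisted by electronic medical records (EMRs) can relax their eligibility criteria while running. We ask how many patients this takes if, with probability at least $1-\delta$, no relaxed criterion may admit a profile with excess risk $\varepsilon$ or more. We assume Gaussian noise of variance $\sigma^2$, a $p$-parameter linear risk model, and the ability to recruit any eligible profile. Let $\Lambda$ be the log ratio of the D-optimal determinants of the full and initial populations, and let $L=\log(1/\delta)$.

A design that relaxes its criteria in a pre-specified order, and finishes with probability $1-\beta$ when there is no excess risk, needs at least $2\sigma^2\varepsilon^{-2}\,\mathrm{kl}(1-\beta,\delta)\,(p+\Lambda)$ patients. Suppose $\delta,\beta\to0$ with $p+\log(1+\Lambda)+\log(1/\beta)=o(L)$. A simple design then attains this bound within a factor $e/(e-1)$ along any continuous order, and with the exact constant if $\Lambda/p\to\infty$. The lower bound extends to all adaptive designs when also $\Lambda=o(L)$. Some such condition is needed. For polynomial risk on concentric balls with $\Lambda/L\to\infty$, a randomized order is asymptotically optimal, and its leading cost does not depend on the number of covariates. For kernel models we give upper and lower bounds in terms of the information gain.

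## 1 INTRODUCTION

### 1.1 Motivation and Contribution

Restrictive eligibility criteria limit the generalizability of randomized trials. Ruan et al. (2024) proposed digital trials that use EMRs to describe the general population and revise enrollment in stages. They derived enrollment proportions and treatment probabilities that estimate the population effect efficiently. Their design recruits from every subpopulation in its first stage.

This leaves open how a trial becomes entitled to recruit so widely. On the one hand, elderly patients or patients with poor organ function are excluded because safety data on them are missing. On the other hand, those data can only come from treating similar patients. Regulatory guidance suggests starting with a narrow population and widening it on interim safety data (FDA, 2020). To plan such a trial, one needs to know how many patients the widening takes, how often the criteria must be revised, and which criterion to relax first. We study these questions under Gaussian noise, assuming that any eligible profile can be recruited.

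From a methodological perspective, we formulate safe broadening as a design problem with a level and a power (Section 2). We give two strategies (Section 4). One follows a pre-specified order and enrolls at the edge of the current criteria. The other first explores a random direction in covariate space.

From a theoretical perspective, our main result is that the required sample size in a linear model is governed by
$$
\frac{2\sigma^2\log(1/\delta)}{\varepsilon^2}\,(p+\Lambda).
$$
The term $p$ is the cost of establishing safety when anyone may be treated. The term $\Lambda$ is the cost of keeping the trial safe along the way. We prove finite-sample lower and upper bounds (Theorems 1 and 2). In the high-confidence regime of Corollary 1 they agree within a factor $1.59$, and they agree to first order when $\Lambda/p\to\infty$. In the latter case all continuous pre-specified orders cost the same. For polynomial models with a very narrow initial population we also find the exact constant over all designs, and randomizing the order removes its dependence on dimension (Theorem 3). Theorem 4 treats kernel models.

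From an application perspective, the results measure the value of frequent revision. Suppose risk is a polynomial of degree $k$ and the initial population is a ball of relative radius $r$. With $T$ pre-specified steps the cost is of order $r^{-2k/T}$, whereas $\Lambda$ is proportional to $\log(1/r)$ (Corollary 2).

### 1.2 Related Literature

Our question arises from the digital trial designs of Ruan et al. (2024). Liu et al. (2021) use EMRs to evaluate relaxed criteria before a trial starts, and Ro and Abbasi-Asl (2026) use textual evidence. Adaptive enrichment usually narrows a population (Simon and Simon, 2013; Takeda et al., 2026). Armstrong (2022) gives efficiency bounds for adaptive designs under cost constraints. Reeve et al. (2023) require a selected subgroup to contain no bad profile, for a fixed sample. In dose finding, Eichhorn and Zacks (1973) and Babb et al. (1998) control the probability of overdosing each patient.

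The closest work is on safe exploration. Sui et al. (2015, 2018) and Bottero et al. (2022) expand a safe set using confidence bounds. They bound the time needed from above through the information gain of Srinivas et al. (2010). Amani et al. (2019), Pacchiano et al. (2021) and Wang et al. (2022) study regret or best-arm identification under safety constraints. Camilleri et al. (2022) constrain only the final recommendation.

The mechanism of our upper bound is known. It combines the greedy rule of Wynn (1970), the determinant potential (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011), and fixed-sequence intersection–union tests (Berger, 1982; Hsu and Berger, 1999). To our knowledge the converse is new: safety makes the log-determinant a necessary cost. We also know of no earlier form of the revision trade-off or of Theorem 3.

Our lower bounds use the sequential change of measure (see Kaufmann et al., 2016) and Gaussian mixtures of likelihood ratios (Robbins, 1970). Bounding a norm by a random probe is an idea from numerical linear algebra (Dixon, 1983).

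## 2 PROBLEM SETUP

Let $\mathcal X$ be a compact metric space of the covariate profiles found in the EMR population. The initial criteria form a nonempty compact set $S\subsetneq\mathcal X$.

The EMRs supply the mean of a safety outcome under control, which we treat as known and transportable. Subtracting it from the outcome of the $t$-th treated patient gives
$$
W_t=h(X_t)+\sigma\xi_t,\qquad \xi_t\overset{\text{iid}}{\sim}\mathcal N(0,1).
$$
Here $\sigma$ is known and the excess risk $h$ belongs to a known class $\mathcal H$. Without transportability, $W_t$ can be the difference within a randomized pair sharing the profile $X_t$, and sample sizes then count pairs. A profile $x$ is *unsafe* if $h(x)\ge\varepsilon$, where $\varepsilon>0$ is a non-inferiority margin.

A *design of size $n$* chooses compact eligibility sets and profiles
$$
S=E_0\subseteq E_1\subseteq\dots\subseteq E_{n+1}\subseteq\mathcal X,\qquad X_t\in E_t\quad(1\le t\le n).
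$$
Both $E_t$ and $X_t$ are measurable functions of $W_1,\dots,W_{t-1}$ and independent randomness. A *revision* is an index $t$ with $E_t\ne E_{t-1}$. Stopping early is represented by freezing the set.

Fix $\delta,\beta\in(0,1/2)$. A design is *safe* if
$$
\mathbb P_h\big(\text{some }E_t\ne S\text{ contains an unsafe profile}\big)\le\delta\quad\text{for all }h\in\mathcal H. \tag{1}
$$
It is *valid* if, in addition,
$$
\mathbb P_0(E_{n+1}=\mathcal X)\ge1-\beta. \tag{2}
$$
As is customary in non-inferiority trials, power is required at zero excess risk. Once $\mathcal X$ is open, any efficacy design can be run, and (1) covers its patients too.

A design is *ordered with $T$ steps* if its sets belong to a sequence $S=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_T=\mathcal X$ fixed in the protocol. The timing of revisions and the choice of patients remain fully adaptive. We write $n^*$ for the smallest size of a valid design, and $n^*_{\rm ord}$ for the smallest size of a valid ordered design with any $T$.

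**Assumption 1** *$\mathcal H=\{\theta^\top\phi:\theta\in\mathbb R^p\}$, where $\phi:\mathcal X\to\mathbb R^p$ is continuous and $\phi(S)$ spans $\mathbb R^p$.*

**Assumption 2** *There is an increasing family of compact sets $(K_s)_{s\in[0,1]}$, continuous in Hausdorff distance, with $K_0=S$ and $K_1=\mathcal X$.*

Assumption 2 is used only for upper bounds. It holds, for example, when the criteria are ranges of continuous covariates. Let $z_u$ be the upper $u$-quantile of $\mathcal N(0,1)$, and put
$$
L=\log\frac1\delta,\qquad q=\frac{2\sigma^2L}{\varepsilon^2},\qquad
\kappa=\mathrm{kl}(1-\beta,\delta)=(1-\beta)\log\frac{1-\beta}{\delta}+\beta\log\frac{\beta}{1-\delta}.
$$

## 3 THE PRICE OF SAFE BROADENING

We begin with a deterministic oracle problem under Assumption 1. For a finite measure $\nu$ on $\mathcal X$, define the information matrix and, when it is invertible, the leverage:
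$$
A(\nu)=\int\phi\phi^\top d\nu,\qquad \mathrm{lev}_\nu(x)=\phi(x)^\top A(\nu)^{-1}\phi(x).
$$
The oracle may enroll a new profile once its leverage is at most a threshold $\gamma$.

**Problem 1.** Minimize $\nu_T(\mathcal X)$ over measures $\nu_1\le\dots\le\nu_T$ such that:

- $\nu_1$ is supported on $S$ and $A(\nu_1)$ is invertible;
- $\nu_{j+1}-\nu_j$ is supported on $\{\mathrm{lev}_{\nu_j}\le\gamma\}$ for $j<T$;
- $\mathrm{lev}_{\nu_T}\le\gamma$ on $\mathcal X$.

For compact $E$, let $D(E)$ be the maximum of $\det A(\pi)$ over probability measures $\pi$ on $E$. Let $\pi_E$ be a maximizer, that is, a D-optimal design. Define
$$
\Lambda=\log\frac{D(\mathcal X)}{D(S)},\qquad F_T=p+pT\big(e^{\Lambda/(pT)}-1\big).
$$
Neither quantity depends on the basis of $\mathcal H$. The sequence $F_T$ is nonincreasing and converges to $p+\Lambda$.

**Lemma 1** *Every feasible point of Problem 1 satisfies $\nu_T(\mathcal X)\ge F_T/\gamma$.*

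The reason is that leverage plays two roles. It measures the uncertainty about a patient's risk, so safety keeps it small. It also measures what the patient contributes, because treating her multiplies the determinant by one plus her leverage.

**Remark 1 (Two extremes)** If anyone may be treated and only the final claim must be correct, the oracle cost is $p/\gamma$ (Kiefer and Wolfowitz, 1960).

At the other extreme, suppose a linear class contains some $u$ that vanishes on $S$ but not on $\mathcal X$. This happens when an excluded stratum has its own parameter. The risks $0$ and $\pm bu$ give identically distributed data until a profile with $u\neq0$ is admitted. Letting $b\to\infty$ shows that validity forces $1-\beta\le2\delta$. Safe broadening therefore requires a model that links the strata.

## 4 DESIGN STRATEGIES IN TWO SETTINGS

### 4.1 Design with a Pre-specified Order

Let $\hat h_t$ be the least squares fit to the first $t$ patients, and let $\mathrm{lev}_t$ be the leverage for their counting measure. For a planned size $n$, set
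$$
\gamma=\frac{\varepsilon^2}{\sigma^2(z_\delta+w)^2},\qquad w=\sqrt p+\sqrt{2\log(n/\beta)}. \tag{3}
$$
By Carathéodory's theorem, we may take $\pi_S$ to have at most $p^2+1$ support points.

**Algorithm 1** (Frontier design)

1. Treat $\lceil p\,\pi_S(\{x\})/\gamma\rceil$ patients at each support point $x$ of $\pi_S$.
2. With $t$ patients treated, let $s$ be the largest value such that $\mathrm{lev}_t\le\gamma$ on $K_s$.
3. If $\hat h_t+z_\delta\sigma\sqrt{\mathrm{lev}_t}\le\varepsilon$ throughout $K_s$, set $E_{t+1}=K_s$. Otherwise stop.
4. If $s=1$, stop. Otherwise treat one patient at a maximizer of $\mathrm{lev}_t$ on $K_s$ and return to line 2.

The enrollment schedule can be computed before the trial, since outcomes only decide whether it continues. The *two-sided version* uses $|\hat h_t|$ in line 3.

### 4.2 Design with a Randomized Order

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $S$ the concentric ball of radius $r$. Let $\mathcal H$ consist of the polynomials of degree at most $k$. A polynomial that is large somewhere is unlikely to be small along a random diameter. One diameter can therefore justify opening a ball in all directions.

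**Algorithm 2** (Random-direction design)

Each line uses fresh patients and error rates $\delta/4$ and $\beta/3$. The trial stops if a check fails.

1. Run line 1 of Algorithm 1 and its two-sided check on $S$, with margin $\varepsilon/2$.
2. Draw a uniform unit vector $v$. Run the two-sided Algorithm 1 for the univariate polynomial $s\mapsto h(sv)$, from $[-r,r]$ to $[-1,1]$.
3. Open the ball $S'$ of radius $c_0\delta$, where $c_0=c_0(k,d)$ is a small constant. Run Algorithm 1 from $S'$ to $\mathcal X$.

The eligibility set is always the union of $S$ and everything opened so far.

## 5 THEORETICAL INVESTIGATION

We first show that adaptive designs obey the oracle bound. All proofs are in the Supplementary Materials.

**Theorem 1 (Lower bounds)** *Suppose Assumption 1 holds.*

*(i) Every valid ordered design with $T$ steps has*
$$
n\ge\frac{2\sigma^2\kappa}{\varepsilon^2}F_T\ge\frac{2\sigma^2\kappa}{\varepsilon^2}(p+\Lambda).
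$$

*(ii) Let $\zeta>0$ and $g=\Lambda+p\log(1+1/\zeta)+6$. Every valid design with at most $T$ revisions, ordered or not, has*
$$
n\ge\frac{\sigma^2\big(\sqrt{2L}-3\sqrt g\big)_+^2}{(1+\zeta)\,\varepsilon^2}\,F_T .
$$

A valid design remains valid for every subspace of $\mathcal H$, so both bounds may be maximized over subspaces.

**Theorem 2 (Upper bound)** *Suppose Assumptions 1–2 hold, and let $\gamma$ be given by (3). If*
$$
\big(n-p/\gamma-p^2-1\big)\log(1+\gamma)>\Lambda+p\log_+(\gamma n/p), \tag{4}
$$
*then Algorithm 1 is a valid ordered design of size $n$. It opens $\mathcal X$ with probability at least $1-\beta$ under every $h\le0$.*

**Corollary 1 (Sample size law)** *Suppose Assumptions 1–2 hold and $\sigma,\varepsilon$ are fixed. Let $\delta,\beta\to0$, with the model allowed to vary subject to $p+\log(1+\Lambda)+\log(1/\beta)=o(L)$. Let $y\ge1$ solve $y-\log y=1+\Lambda/p$. Then*
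$$
(1-o(1))\,q\,(p+\Lambda)\le n^*_{\rm ord}\le(1+o(1))\,q\,(p+\Lambda+p\log y).
$$
*The upper bound holds along every family $(K_s)$. If also $\Lambda=o(L)$, both bounds hold for $n^*$.*

The ratio of the two leading terms is $y/(y-\log y)$. It never exceeds $e/(e-1)$, and it tends to one as $\Lambda/p$ tends to zero or infinity.

**Corollary 2 (Polynomial risk)** *Let $\mathcal H$ be the polynomials of degree at most $k\ge1$ on $\mathbb R^d$, so that $p=\binom{d+k}{k}$.*

*(i) If $S$ and $\mathcal X$ are axis-parallel boxes or concentric balls of positive volume, then*
$$
\Lambda=\frac{2kp}{d+1}\log\frac{\mathrm{vol}(\mathcal X)}{\mathrm{vol}(S)}.
$$

*(ii) For concentric balls of radii $r$ and $1$, the smallest valid ordered design with $T$ steps has size of order $r^{-2k/T}$ as $r\to0$, with all other quantities fixed.*

For affine risk, each doubling of the eligible volume adds $2\log2$ to $\Lambda$, in every dimension.

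The next theorem shows that the condition $\Lambda=o(L)$ in Corollary 1 cannot simply be dropped. It also gives the law in the opposite regime.

**Theorem 3 (The value of a randomized order)** *In the setting of Section 4.2, fix $k,d\ge1$ and $\sigma,\varepsilon$, and put $\ell=\log(1/r)$. Let $\delta,\beta\to0$ and $\ell\to\infty$ with $\log\ell+\log(1/\beta)=o(L)$. Then*
$$
n^*_{\rm ord}\sim\frac{2kdp}{d+1}\,q\ell,\qquad
n^*\sim\begin{cases}n^*_{\rm ord}&\text{if }\ell/L\to0,\\ k(k+1)\,q\ell&\text{if }\ell/L\to\infty.\end{cases}
$$
*Algorithm 2 attains the last expression.*

In the second regime, $d$ covariates cost the same as one to first order. For quadratic risk in ten covariates, this is a factor $40$ below every ordered design.

Safety also limits how quickly the evidence becomes generalizable, even when a correct efficacy model permits extrapolation. Suppose each patient also yields $Y_t=\mu(X_t)+\sigma_Y\xi_t'$, where the $\xi'_t$ are independent standard normal and $\mu\in\mathcal H$ varies freely of $h$. The design may use these outcomes. With $P_{\rm EMR}$ the EMR covariate distribution, define the population effect and an extrapolation factor:
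$$
\tau=\int\mu\,dP_{\rm EMR},\qquad R=\max\Big\{\int u\,dP_{\rm EMR}:u\in\mathcal H,\ \max_S|u|\le1\Big\}.
$$

**Corollary 3 (Estimating the population effect)** *Suppose Assumption 1 holds and $\delta\to0$ with $p+\Lambda=o(L)$. Consider any design of size $n\ge1$ that is safe for every $\mu$. For an absolute constant $c>0$, every estimator satisfies*
$$
\sup_\mu\ \mathbb E_{h=0,\mu}(\hat\tau-\tau)^2\ge c\,\frac{\sigma_Y^2R^2}{n}\,e^{-(1+o(1))n/q}.
$$

Lastly, we turn to nonparametric risk models.

**Assumption 3** *$\mathcal H=\{\langle\theta,\phi\rangle:\|\theta\|\le B\}$, where $0<B<\infty$ and $\phi$ is a continuous map from $\mathcal X$ to a separable Hilbert space.*

This is a ball in the reproducing kernel Hilbert space of a continuous kernel. With $A(\nu)=\int\phi\otimes\phi\,d\nu$, let
$$
\Psi_E(a)=\sup_{\nu\text{ on }E}\big\{\log\det(I+A(\nu))-a\,\nu(E)\big\},\qquad a>0 .
$$
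This is the Legendre transform of twice the maximum information gain, with fractional replication allowed.

**Theorem 4 (Kernel models)** *Suppose Assumption 3 holds, and let $a=\varepsilon^2/B^2$.*

*(i) $n^*_{\rm ord}\ge2\sigma^2\kappa\,\varepsilon^{-2}\{\Psi_{\mathcal X}(a)-\Psi_S(a)\}$.*

*(ii) As $\delta\to0$ with all else fixed, $n^*\ge(1-o(1))\,q\,\{\Psi_{\mathcal X}(a)-\Psi_S(a)\}$.*

*(iii) Suppose Assumption 2 also holds, and let $\eta\in(0,1/2)$. Partition $\mathcal X$ into $M$ cells whose images under $\phi$ have diameter at most $\eta\sqrt a$. Put $z=z_\delta+z_{\beta/M}$. If $\varepsilon^2\le\eta\sigma^2z^2$, then*
$$
n^*_{\rm ord}\le\frac{\sigma^2z^2}{(1-2\eta)^3\varepsilon^2}\,\Psi_{\mathcal X}(\eta^3a).
$$

Suppose $S$ is a single profile and $\phi(\mathcal X)$ spans an infinite-dimensional space. Then $\Psi_S(a)=o(\Psi_{\mathcal X}(a))$ as $a\to0$. For small $a$ and $\delta$ with $\log(M/\beta)=O(L)$, parts (i) and (iii) therefore match up to constant factors in the sample size and in $a$. In this sense the information gain in safe exploration bounds is necessary.

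## 6 A WORKED EXAMPLE

Suppose risk is quadratic in an EMR frailty score on $\mathcal X=[0,1]$, and the trial starts from $S=[0,0.1]$. Then $p=3$ and $\Lambda=6\log10$. Table 1 evaluates Theorem 1(i). The entries for finite $T$ use the subspace spanned by $x^2$, and the last entry uses the full model.

| Pre-specified steps $T$ | 1 | 2 | 3 | 5 | unlimited |
|---|---|---|---|---|---|
| Lower bound | 10,000 | 199 | 62.6 | 27.5 | 16.8 |

Table 1: Required sample size in units of $2\sigma^2\kappa/\varepsilon^2$.

In the limit of Corollary 1, Algorithm 1 needs at most $23$ of these units. The oracle that may treat anyone from the start needs $3$. Thus a single move from the narrow to the full population is several hundred times more expensive than frequent revision.

## 7 DISCUSSION

In Gaussian linear models at high confidence, the cost of safe broadening in a pre-specified order is governed by a ratio of determinants. That ratio can be computed from the risk model and the EMR profiles before anyone is treated.

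Several questions remain open. The constants are sharp only as $\delta\to0$. At conventional levels, the bounds for ordered designs can differ by a factor of order $p+\log n$. Theorem 3 does not give the constant when $\ell$ and $L$ are comparable, and its second regime requires an extremely narrow initial population. Corollary 3 is a lower bound only. Finally, our designs assume a correct risk model, immediate outcomes, and access to patients at the edge of the criteria.

# Supplementary Materials

Throughout, $\mathcal F_t$ is generated by the design's randomness and the first $t$ outcomes. Thus $E_{t+1}$ and $X_{t+1}$ are $\mathcal F_t$-measurable. We repeatedly use the identity
$$
\det(V+\phi\phi^\top)=(1+\phi^\top V^{-1}\phi)\det V. \tag{5}
$$

## A Proof of Lemma 1

Write $A_j=A(\nu_j)$. Put $a_0=\gamma\nu_1(\mathcal X)/p$ and $a_j=(\det A_{j+1}/\det A_j)^{1/p}$ for $1\le j<T$. The arithmetic–geometric mean inequality for eigenvalues gives
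$$
\gamma\,(\nu_{j+1}-\nu_j)(\mathcal X)\ge\mathrm{tr}\{A_j^{-1}(A_{j+1}-A_j)\}\ge p(a_j-1).
$$
Integrating the final constraint against $\pi_{\mathcal X}$ gives
$$
\gamma\ge\mathrm{tr}\{A_T^{-1}A(\pi_{\mathcal X})\}\ge p\,\{D(\mathcal X)/\det A_T\}^{1/p}.
$$
Since $\det A_1\le\nu_1(\mathcal X)^pD(S)$, it follows that $a_0a_1\cdots a_{T-1}\ge e^{\Lambda/p}$. Hence
$$
\gamma\nu_T(\mathcal X)\ge p\sum_{j=0}^{T-1}a_j-p(T-1)\ge pTe^{\Lambda/(pT)}-p(T-1)=F_T.\qquad\square
$$

## B Proofs of the lower bounds (Theorem 1 and Corollary 3)

For an ordered design, we show that the expected enrollment is feasible for the oracle.

**Lemma 2** *Let $\mathcal H$ be any class of continuous functions containing $0$. A valid ordered design of size $n$ yields measures $\nu_1\le\dots\le\nu_T$ with $\nu_T(\mathcal X)\le n$, such that $\nu_j$ is supported on $C_{j-1}$ and*
$$
\int h^2d\nu_j\ge2\sigma^2\kappa\quad\text{for all }h\in\mathcal H\text{ with }\max_{C_j}h\ge\varepsilon. \tag{6}
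$$

*Proof.* Let $\tau_j$ be the first $t\le n$ with $E_{t+1}\supseteq C_j$, or $n$ if there is none. Define $\nu_j(\cdot)=\mathbb E_0\sum_{t\le\tau_j}1\{X_t\in\cdot\}$. The ordering, mass and support claims are immediate.

The event $O=\{E_{\tau_j+1}\supseteq C_j\}$ belongs to $\mathcal F_{\tau_j}$. It has $\mathbb P_0(O)\ge1-\beta$, and $\mathbb P_h(O)\le\delta$ for $h$ as in (6). By the chain rule, the Kullback–Leibler divergence of $\mathbb P_0$ from $\mathbb P_h$ on $\mathcal F_{\tau_j}$ is $\int h^2d\nu_j/(2\sigma^2)$. By data processing it is at least $\mathrm{kl}(\mathbb P_0(O),\mathbb P_h(O))\ge\kappa$. $\square$

*Proof of Theorem 1(i).* Suppose $\theta\neq0$ were in the null space of $A(\nu_1)$. By Assumption 1, a multiple of $\theta^\top\phi$ would equal $\varepsilon$ somewhere on $S\subseteq C_1$, contradicting (6). So every $A(\nu_j)$ is invertible.

For $x\in C_j$ with $\phi(x)\ne0$, take $\theta=\varepsilon A(\nu_j)^{-1}\phi(x)/\mathrm{lev}_{\nu_j}(x)$. Then $h(x)=\varepsilon$ and $\int h^2d\nu_j=\varepsilon^2/\mathrm{lev}_{\nu_j}(x)$. By (6), $\mathrm{lev}_{\nu_j}\le\varepsilon^2/(2\sigma^2\kappa)$ on $C_j$. Lemma 1 completes the proof. $\square$

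For a general design, we bound the leverage along the realized path.

**Lemma 3** *Suppose Assumption 1 holds. Fix a positive definite matrix $V_0$ and $\eta\in(0,1)$, and put*
$$
V_t=V_0+\sum_{i\le t}\phi(X_i)\phi(X_i)^\top,\qquad G_t=\log\frac{\det V_t}{\det V_0},\qquad g_t=G_t+2\log\frac1\eta+2 .
$$
*For any safe design, the following holds with $\mathbb P_0$-probability at least $1-2\eta$. For all $0\le t\le n$ with $E_{t+1}\ne S$ and all $x\in E_{t+1}$,*
$$
\sigma^2\big(\sqrt{2L}-3\sqrt{g_t}\big)_+^2\ \phi(x)^\top V_t^{-1}\phi(x)\le\varepsilon^2 .
$$

*Proof.* Let $\Pi=\mathcal N(0,\sigma^2V_0^{-1})$. Let $\mathrm{LR}_t(\theta)$ be the likelihood ratio of $\theta^\top\phi$ to $0$ on $\mathcal F_t$. Put $U_t=\sum_{i\le t}\phi(X_i)W_i$ and $w_t^2=U_t^\top V_t^{-1}U_t/\sigma^2$. Completing the square gives
$$
\mathrm{LR}_t(\theta)\,\Pi(d\theta)=Z_t\cdot\mathcal N(V_t^{-1}U_t,\sigma^2V_t^{-1})(d\theta),\qquad Z_t=e^{(w_t^2-G_t)/2}. \tag{7}
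$$
Under $\mathbb P_0$, $Z_t$ is a nonnegative martingale with mean one. By Ville's inequality, $w_t^2\le g_t$ for all $t$, except with probability $\eta$.

Next define
$$
Z_t^*=\int\mathrm{LR}_t(\theta)\,1\Big\{E_{t+1}\ne S,\ \max_{E_{t+1}}\theta^\top\phi\ge\varepsilon\Big\}\,\Pi(d\theta).
$$
Let $t^*$ be the first $t$ with $Z_t^*\ge\delta/\eta$. By Fubini's theorem, a change of measure at $t^*$, and (1),
$$
\frac\delta\eta\,\mathbb P_0(t^*\le n)\le\mathbb E_0[Z^*_{t^*};\,t^*\le n]\le\delta .
$$
So $Z_t^*<\delta/\eta$ for all $t$, except with probability $\eta$.

Work outside both exceptional events. Take $x\in E_{t+1}\ne S$ with $\phi(x)\ne0$, and put $b=\varepsilon\,\{\sigma^2\phi(x)^\top V_t^{-1}\phi(x)\}^{-1/2}$. Under the normal law in (7), the mean of $\theta^\top\phi(x)$ is at most $w_t$ standard deviations below zero, by Cauchy–Schwarz. Therefore
$$
\frac\delta\eta>e^{-G_t/2}\,\mathbb P\{\mathcal N(0,1)\ge b+w_t\}\ge\frac{e^{-G_t/2-(b+w_t+1)^2/2}}{\sqrt{2\pi}} .
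$$
Since $\log(2\pi)<2$, this gives $(b+w_t+1)^2\ge2L-g_t$. Both $w_t$ and $1$ are at most $\sqrt{g_t}$, so $b\ge\sqrt{2L}-3\sqrt{g_t}$. $\square$

*Proof of Theorem 1(ii).* A valid design has $n\ge1$, because $\delta<1-\beta$. We may assume $\sqrt{2L}>3\sqrt g$. Apply Lemma 3 with $V_0=\zeta nA(\pi_S)$ and $\eta=1/5$. Since $\det V_t\le\{(1+\zeta)n\}^pD(\mathcal X)$, we have $g_t\le g$.

As $2\eta+\beta<1$, there is a path on which the conclusion of Lemma 3 holds and $\mathcal X$ is opened. Let its revisions be $t_1+1<\dots<t_{T'}+1$, where $T'\le T$. Let $\nu_j$ be $\zeta n\pi_S$ plus the counting measure of $X_1,\dots,X_{t_j}$. These measures are feasible for Problem 1 with $\gamma=\varepsilon^2\sigma^{-2}(\sqrt{2L}-3\sqrt g)^{-2}$. Lemma 1 gives $(1+\zeta)n\ge F_{T'}/\gamma\ge F_T/\gamma$. $\square$

*Proof of Corollary 3.* When $\mu=0$, the efficacy outcomes act as independent randomness. Apply Lemma 3 with $V_0=nA(\pi_S)$ and $\eta=1/5$. With probability at least $3/5$, we have $V_{t+1}\preceq(1+\gamma')V_t$ whenever $E_{t+1}\ne S$, where $\gamma'=(1+o(1))/q$.

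Let $u=\theta^\top\phi$ attain $R$. Before the first revision, $\theta^\top V_t\theta\le2n$. Hence $\sum_tu(X_t)^2\le2ne^{\gamma'n}$ on this event.

Compare $\mu=0$ with $\mu=bu$, where $b^2=\sigma_Y^2e^{-\gamma'n}/(2n)$. The log likelihood ratio is $N_n-I_n/2$, where $N_t$ is a martingale under $\mu=0$ with predictable variation $I_t$. On the event above, $I_n\le1$. Stopping $N_t$ before its variation exceeds one, Chebyshev's inequality gives $\mathbb P(I_n\le1,\,N_n<-4)\le1/16$.

The likelihood ratio is thus at least $e^{-5}$ with probability at least $1/2$. Since $\hat\tau^2+(\hat\tau-bR)^2\ge b^2R^2/2$, the two risks sum to at least $e^{-5}b^2R^2/4$. $\square$

## C Proofs of Theorem 2 and Corollaries 1–2

*Proof of Theorem 2.* The planned profiles and sets do not depend on the outcomes, so the design is ordered. We may imagine outcomes generated for the entire plan.

**Size.** Line 1 uses $n_0\le p/\gamma+p^2+1$ patients, whose information matrix dominates $(p/\gamma)A(\pi_S)$. The Kiefer–Wolfowitz theorem states that $\mathrm{lev}_{\pi_S}\le p$ on $S$. Hence line 2 is well defined, and the chosen $s$ is nondecreasing in $t$.

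By Assumption 2, $s\mapsto\max_{K_s}\mathrm{lev}_t$ is continuous. While the chosen $s$ is below one, the next patient therefore has leverage exactly $\gamma$. If this continued for all $t<n$, then (5) would give
$$
(1+\gamma)^{n-n_0}(p/\gamma)^pD(S)\le\det\sum_{t\le n}\phi(X_t)\phi(X_t)^\top\le n^pD(\mathcal X).
$$
This contradicts (4), so the plan reaches $\mathcal X$ within $n$ patients.

**Safety.** Fix $h$. Consider the first planned set containing an unsafe profile, if any, and fix such a profile $x$. That set and all later ones are opened only if the check passes at $x$ at that deterministic time. Since $\hat h_t(x)\sim\mathcal N(h(x),\sigma^2\mathrm{lev}_t(x))$, this has probability at most $\delta$.

**Power.** For each $t$, Cauchy–Schwarz gives $|\hat h_t-h|\le\sigma\chi_t\sqrt{\mathrm{lev}_t}$ on $\mathcal X$, where $\chi_t^2$ is chi-squared with $p$ degrees of freedom. Gaussian concentration gives $\mathbb P(\chi_t>w)\le\beta/n$. If $h\le0$ and every $\chi_t\le w$, all checks pass by (3). $\square$

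The same proof applies to the two-sided version. It has power $1-\beta$ at $h=0$. The probability that it passes a check on a set containing a point with $|h|\ge\varepsilon$ is at most $\delta$.

*Proof of Corollary 1.* Since $\kappa\sim L$, the lower bound on $n^*_{\rm ord}$ follows from Theorem 1(i). If $\Lambda=o(L)$, then $g=o(L)$ for each fixed $\zeta$. Theorem 1(ii) with $\zeta\downarrow0$ then gives the lower bound on $n^*$.

For the upper bound, note that $py=p+\Lambda+p\log y$. Fix $\zeta>0$ and take $n=\lceil(1+\zeta)qpy\rceil$. Then $\log n=o(L)$, $\gamma\sim1/q$ and $p\gamma\to0$. The left side of (4) minus the right side, divided by $p$, is
$$
(1+\zeta)y-1-\Lambda/p-\log\{(1+\zeta)y\}+o(y)=\zeta y-\log(1+\zeta)+o(y).
$$
This is eventually positive because $y\ge1$. Let $\zeta\downarrow0$. $\square$

*Proof of Corollary 2.* (i) Use the monomial basis $(x^\alpha)_{|\alpha|\le k}$. A translation acts on it by a unit triangular matrix and leaves $D$ unchanged. Scaling each coordinate $j$ by $r_j$ multiplies $D$ by $\prod_jr_j^{2\sum_\alpha\alpha_j}$. The $d+1$ entries of $(\alpha,k-|\alpha|)$ play symmetric roles and sum to $k$. Hence $\sum_\alpha\alpha_j=kp/(d+1)$.

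(ii) For the lower bound, apply Theorem 1(i) to the span of $x_1^k$. For that subspace, $F_T=1+T(r^{-2k/T}-1)$.

For the upper bound, let $C_j$ be the ball of radius $r^{1-j/T}$. Fix $p$ points of the unit ball at which polynomial interpolation is unique. Before opening $C_j$, treat $m$ patients at each of these points rescaled to $C_{j-1}$. The Lagrange polynomials have degree at most $k$, so the leverage on $C_j$ is $O(r^{-2k/T}/m)$. Some $m=O(r^{-2k/T})$ brings it below the threshold (3), with $T$ in place of $n$. Apply the check of Algorithm 1. Safety and power follow as in Theorem 2. $\square$

## D Proof of Theorem 3

By Corollary 2, $\Lambda=2kdp\,\ell/(d+1)$. Corollary 1 gives the claim for $n^*_{\rm ord}$, and for $n^*$ when $\ell/L\to0$. From now on let $\ell/L\to\infty$. Constants may depend on $k,d,\sigma,\varepsilon$.

### Upper bound

Line 1 of Algorithm 2 uses $O(L)$ patients. By Corollaries 1 and 2, line 2 uses $(1+o(1))k(k+1)q\ell$ patients, and line 3 uses $O(L^2)=o(q\ell)$. Under $h=0$, all three lines succeed with probability at least $1-\beta$.

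Fix $h$. Each of the following events has probability at most $\delta/4$:

- Line 1 passes although $\max_S|h|\ge\varepsilon/2$.
- Line 2 opens a segment containing a point with $|h|\ge\varepsilon$.
- The run of Algorithm 1 in line 3 opens a ball larger than $S'$ that contains an unsafe profile.

Outside these events, safety can fail only if $S'$ contains an unsafe profile, $|h(0)|<\varepsilon/2$, and $\max_{|s|\le1}|h(sv)|<\varepsilon$.

Write $h=\sum_{j=0}^kh_j$ as a sum of homogeneous parts. Let $\|h_j\|$ be the maximum of $|h_j|$ on the unit sphere. The first two conditions give an index $j\ge1$, not depending on $v$, with $(c_0\delta)^j\|h_j\|\ge\varepsilon/(2k)$. The third gives $|h_j(v)|\le C\varepsilon$, by equivalence of norms on univariate polynomials of degree at most $k$.

We use the inequality of Carbery and Wright (2001). For a nonzero polynomial $f$ of degree at most $j$, a standard normal vector $Z$, and $t>0$,
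$$
\mathbb P\big(|f(Z)|\le t\,\{\mathbb Ef(Z)^2\}^{1/2}\big)\le Cj\,t^{1/j}.
$$
Represent $v$ as $Z/|Z|$, which is independent of $|Z|$. Since $\mathbb P(|Z|^2\le2d)\ge1/2$, equivalence of norms gives
$$
\mathbb P(|h_j(v)|\le C\varepsilon)\le2\,\mathbb P\big(|h_j(Z)|\le(2d)^{j/2}C\varepsilon\big)\le C'\Big(\frac{\varepsilon}{\|h_j\|}\Big)^{1/j}\le C''c_0\delta .
$$
Here $C''$ depends only on $k$ and $d$. Choosing $c_0\le\min\{1,1/(4C'')\}$ proves (1).

### Lower bound

Let $N=\lceil k(k+1)q\ell\rceil$ and consider a valid design of size $n\le N$. Since $\log N=o(L)$, we can choose an integer $m$ with $\log N=o(m)$ and $m=o(L)$.

For each $\rho$ in the grid $\{re^i:0\le i\le\lceil\ell\rceil\}$, apply Lemma 3 with
$$
\phi_\rho(x)=N^{-1/2}\big((x/\rho)^\alpha\big)_{|\alpha|\le k},\qquad V_0=I,\qquad\eta=\frac1{5(\ell+2)} .
$$
Write $V_t^\rho$ and $G_t^\rho$ for the resulting quantities. By a union bound, some path opens $\mathcal X$ and satisfies all these conclusions. Fix this path.

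Put $R_t=\max(r,|X_1|,\dots,|X_t|)$. If $R_t\le\rho$, then $V_t^\rho\preceq(1+p)I$. If $R_t\le e^m\rho$, then $G_t^\rho\le p\log(1+pe^{2km})=o(L)$. Hence there is $\gamma'=(1+o(1))/q$, eventually below one, such that
$$
\phi_\rho(x)^\top(V_t^\rho)^{-1}\phi_\rho(x)\le\gamma'\quad\text{whenever }R_t\le e^m\rho\text{ and }x\in E_{t+1}\ne S. \tag{8}
$$

**Step 1: the radius cannot jump.** Choose a grid point with $R_t\le\rho<eR_t$. The left side of (8) is at least $|x|^2/\{N\rho^2(1+p)\}$. So every $x\in E_{t+1}$ satisfies $|x|\le QR_t$, where $Q=e\sqrt{N(1+p)}$. In particular, $R_{t+1}\le QR_t$. Since $E_{n+1}=\mathcal X$, we also have $R_n\ge1/Q$.

**Step 2: the determinant grows slowly.** Let $\rho_j=re^{jm}$, and let $t_j$ be the last $t$ with $R_t\le\rho_j$. There are $(1-o(1))\ell/m$ indices $j\ge0$ with $\rho_{j+1}<1/Q$. Fix one and write $\rho=\rho_j$.

Patient $t_j+1$ lies outside $S$, so $E_{t+1}\ne S$ for all $t\ge t_j$. We have $G^\rho_{t_j}=O(1)$, so (5) and (8) give
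$$
G^\rho_{t_{j+1}}\le O(1)+\gamma'(t_{j+1}-t_j). \tag{9}
$$

**Step 3: the determinant must become large.** Put $b_i=\rho_{j+1}(2Q)^{-i}$ for $0\le i\le k$. Eventually $b_k/Q\ge\rho$. By Step 1, the first $t_{j+1}$ patients include profiles $x_0,\dots,x_k$ with $b_i/Q<|x_i|\le b_i$. These profiles are pairwise at least $b_k$ apart.

There is a unit vector $v$ with $|v^\top(x_i-x_{i'})|\ge c\,b_k$ for all $i\ne i'$, where $c=c(k,d)>0$. Indeed, for small $c$ a uniformly random direction has this property with positive probability.

Let $F$ be the matrix with columns $\phi_\rho(x_0),\dots,\phi_\rho(x_k)$. Let $J$ be the matrix that maps $\phi_\rho(x)$ to $N^{-1/2}((v^\top x/\rho)^i)_{i=0}^k$ for every $x$. Its norm is bounded by a constant, and $JF$ is a scaled Vandermonde matrix. Therefore
$$
N^{-(k+1)}\{c\,e^m(2Q)^{-k}\}^{k(k+1)}\le\det(JF)^2\le C\det(F^\top F)\le C\det(I+FF^\top)\le C\exp\big(G^\rho_{t_{j+1}}\big).
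$$
Thus $G^\rho_{t_{j+1}}\ge k(k+1)m-O(\log N)$.

Combining this with (9) gives $t_{j+1}-t_j\ge(1-o(1))k(k+1)qm$, uniformly in $j$. Summing over $j$ yields $n\ge(1-o(1))k(k+1)q\ell$. $\square$

## E Proof of Theorem 4

We first record two properties of $\Psi$.

By compactness, $\phi(\mathcal X)$ lies within distance $\sqrt{a/2}$ of a subspace of some finite dimension $j$. Fischer's determinant inequality then gives
$$
\log\det(I+A(\nu))\le j\log\{1+C\nu(\mathcal X)\}+a\,\nu(\mathcal X)/2.
$$
So $\Psi_E$ is finite on $(0,\infty)$. It is convex, and hence continuous.

Placing mass $1/a$ on each of $j$ profiles with linearly independent features gives $\Psi_{\mathcal X}(a)\ge j\log(1/a)-O(1)$ as $a\to0$. A single profile has $\Psi_S(a)\le\log(1/a)+O(1)$. This proves the remark after the theorem.

**Lemma 4** *Suppose Assumption 3 holds. Let $S=C_0\subseteq\dots\subseteq C_T=\mathcal X$ be compact sets, and let $\nu_1\le\dots\le\nu_T$ with $\nu_j$ supported on $C_{j-1}$. If (6) holds for some positive constants $\varepsilon$ and $\kappa$, then with $a=\varepsilon^2/B^2$,*
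$$
\nu_T(\mathcal X)\ge2\sigma^2\kappa\,\varepsilon^{-2}\{\Psi_{\mathcal X}(a)-\Psi_S(a)\}.
$$

*Proof.* Put $\lambda=2\sigma^2\kappa/B^2$, $V_j=I+A(\nu_j)/\lambda$ and $l_j(x)=\langle\phi(x),V_j^{-1}\phi(x)\rangle$.

Suppose $l_j(x)>a$ for some $x\in C_j$. Then $\theta=\varepsilon V_j^{-1}\phi(x)/l_j(x)$ gives $h(x)=\varepsilon$ and
$$
\|\theta\|^2+\lambda^{-1}\int h^2d\nu_j=\varepsilon^2/l_j(x)<B^2 .
$$
This $h$ belongs to $\mathcal H$ and violates (6). Hence $l_j\le a$ on $C_j$.

By concavity, $\log\det(V_j+A(\nu))\le\log\det V_j+\int l_j\,d\nu$ for every finite measure $\nu$. Taking $\nu=(\nu_{j+1}-\nu_j)/\lambda$ and summing over $j$,
$$
\log\det V_T\le\log\det V_1+a(\nu_T-\nu_1)(\mathcal X)/\lambda\le\Psi_S(a)+a\,\nu_T(\mathcal X)/\lambda .
$$
Taking $j=T$ and using $V_T\succeq I$ gives $\log\det(I+A(\nu))\le\log\det V_T+a\,\nu(\mathcal X)$ for every $\nu$. So $\Psi_{\mathcal X}(a)\le\log\det V_T$, and the lemma follows. $\square$

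*Part (i).* Combine Lemmas 2 and 4.

*Part (ii).* It suffices to consider valid designs with $n\le CL$ for a fixed $C$. Fix small $\zeta,\zeta'>0$. By the Arzelà–Ascoli theorem, $\mathcal H$ has a finite $\zeta'$-net $\mathcal U\subseteq\mathcal H$ in supremum norm.

For $u\in\mathcal U$, put $I_t=\sum_{i\le t}u(X_i)^2/\sigma^2$. Let $t_u$ be the first $t$ with $E_{t+1}\ne S$ and $\max_{E_{t+1}}u\ge\varepsilon$. Consider the event
$$
O_u=\{t_u\le n,\ I_{t_u}\le2(1-\zeta)L\}.
$$
The log likelihood ratio of $u$ to $0$ is $N_t-I_t/2$, where $N_t$ is a $\mathbb P_0$-martingale with predictable variation $I_t$. Stop $N_t$ before its variation exceeds $2L$. Doob's inequality then gives $\mathbb P_0(O_u,\,N_{t_u}<-\zeta L/2)\le8/(\zeta^2L)$.

On the rest of $O_u$, the likelihood ratio at $t_u$ is at least $e^{-(1-\zeta/2)L}$. By (1), that part has $\mathbb P_0$-probability at most $e^{-\zeta L/2}$. Hence $\mathbb P_0(O_u)\to0$.

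For small $\delta$, some path therefore opens $\mathcal X$ and avoids every $O_u$. On this path, let $E_{t+1}\ne S$ and let $h\in\mathcal H$ satisfy $\max_{E_{t+1}}h\ge\varepsilon+\zeta'$. Approximating $h$ by a member of $\mathcal U$ gives
$$
\Big(\sum_{i\le t}h(X_i)^2\Big)^{1/2}\ge\sigma\sqrt{2(1-\zeta)L}-\zeta'\sqrt{CL}\ge\sigma\sqrt{2(1-2\zeta)L},
$$
provided $\zeta'$ is small enough given $\zeta$.

From the first revision onward, the realized sets and counting measures thus satisfy Lemma 4, with $\varepsilon+\zeta'$ and $(1-2\zeta)L$ in place of $\varepsilon$ and $\kappa$. Let $\zeta'\downarrow0$ and then $\zeta\downarrow0$, using the continuity of $\Psi$.

*Part (iii).* Put $\gamma=(1-2\eta)^2\varepsilon^2/(\sigma z)^2$, so that $\gamma\le\eta$, and put $\lambda=\eta^2a/\gamma$. Define
$$
V_t=\lambda I+\sum_{i\le t}\phi(X_i)\otimes\phi(X_i),\qquad l_t(x)=\langle\phi(x),V_t^{-1}\phi(x)\rangle .
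$$
Let $s_t$ be the largest $s$ with $l_t\le\gamma$ on $K_s$, or zero if there is none. Plan $E_{t+1}=K_{s_t}$, and let $X_{t+1}$ maximize $l_t$ on this set. While $s_t<1$, continuity gives $l_t(X_{t+1})\ge\gamma$. Up to the first $t$ with $s_t=1$, therefore,
$$
(1-\eta)\gamma t\le t\log(1+\gamma)\le\log\det(V_t/\lambda)\le\Psi_{\mathcal X}(\eta^3a)+\eta\gamma t .
$$
This gives the stated size.

Test each cell once, just before opening the first planned set other than $S$ that meets it. Choose a point $x$ of the intersection in advance, and compute the ridge estimate
$$
\hat h(x)=\Big\langle\phi(x),\,V_t^{-1}\sum_{i\le t}\phi(X_i)W_i\Big\rangle .
$$
Stop the trial unless $\hat h(x)\le\sigma z_{\beta/M}\sqrt\gamma$. The estimate is normal, with variance at most $\sigma^2\gamma$ and absolute bias at most $B\sqrt{\lambda\gamma}=\eta\varepsilon$. Under $h=0$ it has mean zero, so all $M$ tests pass with probability at least $1-\beta$.

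For safety, fix an unsafe profile in the first planned set other than $S$ that contains one. The test point $x$ of its cell has $h(x)\ge(1-\eta)\varepsilon$. Hence
$$
\mathbb E_h\hat h(x)\ge(1-2\eta)\varepsilon=\sigma(z_\delta+z_{\beta/M})\sqrt\gamma .
$$
That test passes with probability at most $\delta$, and it must pass before the set is opened. $\square$
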